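# The Limit of Noise Suppression: All-or-None Common Input Is Optimal for Threshold Neurons with Unimodal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neurons that share synchronous input can be more strongly correlated than their inputs. We ask how far this can go, and which common input achieves the most. For two identical threshold neurons whose private noise has a continuous, positive, unimodal density, we determine exactly which combinations of activity, input correlation and output correlation are possible. The optimum over all common inputs of finite variance is attained by an input with two values. For Gaussian private noise, no other binary unit does better, and there is a critical activity $r_*\approx0.143$. Below it, a suitable common input is amplified at every input correlation between zero and one. Between $r_*$ and $1/2$, the input correlation must exceed a positive threshold, which rises to about $0.585$. We then treat leaky integrate-and-fire neurons with Gaussian white private noise, fixed reset and refractory period, and any common input with stationary independent increments and finite variance. As the firing rate $\nu$ tends to zero, the least input correlation that yields a fixed output correlation $\rho$ is asymptotically $\rho\,\nu\tau_m\ln(1/\nu\tau_m)$, for every counting window. Poisson volleys of one amplitude attain this limit.

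## Author summary

A neuron with a threshold can ignore weak fluctuations and respond to strong ones. If the strong fluctuations are shared with another neuron, the two can fire together much more often than the correlation of their inputs suggests. This has been demonstrated for particular inputs. Here we find the best possible input for a simple neuron model. For single-peaked background noise it is an all-or-none event of a definite size. With Gaussian noise and sparse activity, such events amplify even very weak correlations. At low firing rates, the same limit holds for a standard spiking model.

## 1 Introduction

The transmission coefficient of a neuron pair is its output correlation divided by its input correlation. For Gaussian inputs it has been studied in integrate-and-fire and threshold models [1–3]. If the input correlation comes from shared Gaussian white noise, the coefficient cannot exceed one, by Gebelein's inequality [4]. The same holds for overlapping sums of independent, identically distributed afferents [5, 6]. Borell's theorem [7] identifies the best binary unit for Gaussian input: at a given activity, it is a threshold.

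Synchronous afferents change the situation. They produce non-Gaussian fluctuations that affect both firing [8] and subthreshold variability [9]. Schultze-Kraft, Diesmann, Grün and Helias [10] showed that they can raise the transmission coefficient above one. Their spiking neurons do so at high input correlation, while at low correlation the coefficient typically stays below one. They explained the effect with a simplified model: two threshold units receive independent Gaussian noise and a common input that is either $0$ or $A$.

That two-valued input was chosen for illustration. It raises a question that we have not found addressed: **could any other common input do better?** Since the private noise is given, this asks for the least input correlation that can account for a prescribed activity and output correlation.

Known bounds do not answer it. Chang and Chen [11] computed the maximal correlation of two Lévy processes, which bounds the output correlation of any neuron pair driven by them. This bound is one as soon as some jump sizes occur only in the common input. Grønneberg, Moss and Foldnes [12] found the range of latent correlations compatible with binary data for prescribed marginals, which is a different constraint. The closest optimization problem is the capacity of a Gaussian channel with one-bit output. There a threshold is optimal and three input values suffice [13, 14].

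In Sec. 2 we define the models. In Sec. 2.1 we solve the problem for threshold units with unimodal noise, and in Sec. 2.2 for arbitrary binary units with Gaussian noise. In Sec. 2.3 we determine when Gaussian private noise permits amplification. In Sec. 2.4 we prove that the same formula governs integrate-and-fire neurons at low rates. Sec. 3 discusses the mechanism and the limitations.

## 2 Results

In the *threshold model*, neuron $i=1,2$ is active when $S+Z_i>\theta$. The private noises $Z_1,Z_2$ have the same law, with finite variance $\sigma^2$. The common input $S$ has an arbitrary law with finite variance $v$. All three are independent.

Let $F$ be the distribution function of $-Z_i$. Put $X=S-\theta$, $U=F(X)$ and $W(u)=u(1-u)$. Given $S$, the neurons are active independently with probability $U$. The activity and the two correlation coefficients are therefore

$$r=\mathbb E\,U,\qquad \rho_{\rm out}=\frac{\operatorname{Var}U}{W(r)},\qquad \rho_{\rm in}=\frac{v}{v+\sigma^2}.\tag{1}$$

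We call the noise *unimodal* if $F'$ is continuous and positive on $\mathbb R$, nondecreasing up to some point and nonincreasing after it.

This covers pulse-coupled private input without a diffusion approximation. A free membrane potential driven by Poisson impulses has a self-decomposable law [15, Thm. 17.5], and Yamazato proved that all such laws are unimodal [16]. Suppose there are finitely many nonzero amplitudes, of both signs, with total rate $\lambda>1/\tau_m$, where $\tau_m$ is the membrane time constant. Then the support is $\mathbb R$ and the characteristic function is $O(|\xi|^{-\lambda\tau_m})$, so the density is positive and continuous.

In the *spiking model* we measure time in units of $\tau_m$. Voltage is measured from the mean free potential, in units of its private standard deviation. The potentials obey

$$dV_i=-V_i\,dt+\sqrt2\,dB_i+dC.\tag{2}$$

When $V_i\ge\theta$, the neuron fires and is held at $V_r<\theta$ for a time $\tau_r\ge0$. The $B_i$ are independent Brownian motions. The common input $C$ is any independent Lévy process with mean zero and $\operatorname{Var}C(t)=2vt$. This includes shared white noise and, after centering, Poisson volleys with any amplitude distribution of finite variance, such as those of [8, 10]. The free potentials have correlation $\rho_{\rm in}=v/(1+v)$. We write $\rho_{\rm out}^T$ for the stationary correlation of the spike counts in a window of length $T$.

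Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

### 2.1 The Optimal Common Input

Let $G=F^{-1}$. For $0<r,\rho<1$ define the least chord slope

$$k(r,\rho)=\min\left\{\frac{G(r+b)-G(r-a)}{a+b}:\ 0<a<r,\ \ 0<b<1-r,\ \ ab=\rho W(r)\right\}.\tag{3}$$

**Theorem 1.** *Let the private noise be unimodal. A common input of variance $v$ and a threshold that give activity $r$ and output correlation $\rho$ exist if and only if*

$$v\ge v_*(r,\rho):=\rho\,W(r)\,k(r,\rho)^2 .$$

*The largest transmission coefficient at this activity and output correlation is thus*

$$\max\frac{\rho_{\rm out}}{\rho_{\rm in}}=\rho+\frac{\sigma^2}{W(r)\,k(r,\rho)^2}.\tag{4}$$

*It is attained when $X$ equals $G(r+b)$ with probability $a/(a+b)$ and $G(r-a)$ otherwise, where $(a,b)$ minimizes (3). If the noise density has a single maximum point, no other law of $X$ is optimal.*

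*Proof.* For any admissible $(a,b)$, the stated two-valued law has $\mathbb EU=r$ and $\operatorname{Var}U=ab$. The variance of $X$ is $ab$ times the squared chord slope. The slope is continuous along the constraint curve and tends to infinity at both ends. So the minimum exists, and every $v\ge v_*$ is attained.

For the converse we construct a pointwise bound, as is usual in moment problems [17]. Fix a minimizer and put $u_0=r-a$, $u_1=r+b$ and $\Delta=a+b$. The first-order condition for (3) says that, for some $\kappa$,

$$G'(u_0)=k+\kappa b,\qquad G'(u_1)=k+\kappa a.\tag{5}$$

By unimodality, $G'$ is nonincreasing up to some $u_*$ and nondecreasing after it. Its mean $k$ over $[u_0,u_1]$ is at most the larger endpoint value, so $\kappa\ge0$.

Let $H(u)=G(u)-G(u_1)-k(u-u_1)$, which vanishes at $u_0$ and $u_1$. We claim that

$$H(u)\ge\kappa a\,(u-u_1)\ \text{ for }u\ge r,\qquad H(u)\le\kappa b\,(u-u_0)\ \text{ for }u\le r.\tag{6}$$

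Suppose $\kappa>0$. Both endpoint values of $G'$ exceed its mean, so $u_0<u_*<u_1$. The function $H(u)-\kappa a(u-u_1)$ is convex on $[u_*,1)$ and has a double zero at $u_1$. It is therefore nonnegative there. On $[u_0,u_*]$ it is concave and nonnegative at both ends. This proves the first inequality, and the second is symmetric.

Suppose $\kappa=0$. Then $G'\equiv k$ on $[u_0,u_1]$. If $G'(u_*)<k$, then $u_*$ lies outside this interval, say to the right. Increasing $b$ to $u_*-r$ at fixed $ab$ would lower the chord slope, which is impossible. Hence $k=\min G'$, so $H$ is nondecreasing and (6) holds. In this case the density has a flat top.

Now take any input with activity $r$ and output correlation $\rho$, and put $D=U-r$. Multiplying (6) by $D$ gives

$$DH(U)\ge\kappa aD(D-b)=\frac{\kappa}{\Delta}\Big[a^2(D-b)^2+ab(D-b)(D+a)\Big]\quad\text{if }D\ge0,$$

$$DH(U)\ge\kappa bD(D+a)=\frac{\kappa}{\Delta}\Big[b^2(D+a)^2+ab(D-b)(D+a)\Big]\quad\text{if }D<0.$$

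The term common to both lines has mean zero, because $\mathbb ED=0$ and $\mathbb ED^2=ab$. Since $\operatorname{Cov}(U,X)=k\,ab+\mathbb E[DH(U)]$, we obtain

$$\operatorname{Cov}(U,X)\ge k\,ab+\frac\kappa\Delta\,\mathbb E\Big[a^2(D-b)^2\mathbf 1_{D\ge0}+b^2(D+a)^2\mathbf 1_{D<0}\Big].\tag{7}$$

The Cauchy–Schwarz inequality gives $v\ge\operatorname{Cov}(U,X)^2/(ab)\ge k^2ab=v_*$. If the density has a single maximum point, then $\kappa>0$, and equality forces $D\in\{-a,b\}$. The two probabilities are then fixed by $\mathbb ED=0$. ∎

Unimodality cannot be dropped. Let $Z_i$ be a fair random sign plus a Gaussian of standard deviation $\delta^2$. Let $X$ take the values $-1-\delta$, $1-\delta$, $1+\delta$ with probabilities $0.1$, $0.8$, $0.1$. As $\delta\to0$, we get $r\to1/2$, $\rho_{\rm out}\to1/5$ and $v\to0.36$.

A two-valued input with the same activity and output correlation has, in this limit, $ab=1/20$ and $a,b\in[1/10,1/2]$. Its values are at least $2$ apart, so its variance is at least $4ab/(a+b)^2\ge5/9$. Here three values are strictly better than two.

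### 2.2 The Optimal Unit

From now on the private noise is standard Gaussian, so $F=\Phi$. We first replace the threshold by an arbitrary response. Given the inputs, the neurons are active independently with probabilities $g(S+Z_i)$, where $g:\mathbb R\to[0,1]$ is measurable.

**Theorem 2.** *For Gaussian private noise, any such pair with activity $r\in(0,1)$ and output correlation $\rho\in(0,1)$ has $v\ge v_*(r,\rho)$. Equality requires that $S$ take two values and that $g$ be almost everywhere the indicator of a half-line.*

*Proof.* Let $q(s)=\mathbb E\,g(s+Z_1)$. Regard $g$ as a test between the means $s$ and $s'$. The Neyman–Pearson lemma gives

$$|\Phi^{-1}(q(s))-\Phi^{-1}(q(s'))|\le|s-s'|,$$

with equality for some $s\ne s'$ only if $g$ is the indicator of a half-line.

Put $X=\Phi^{-1}(q(S))$. With primes denoting an independent copy, $\operatorname{Var}X=\frac12\mathbb E(X-X')^2\le v$. The threshold model driven by $X$ has the same $r$ and $\rho$, so $\operatorname{Var}X\ge v_*$. Equality forces $X$ to be two-valued and $|X-X'|=|S-S'|$ almost surely, which gives both conditions. ∎

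### 2.3 The Low Correlation Limit and the Onset of Amplification

Define

$$k_0(r)=\inf_{u\ne r}\frac{G(u)-G(r)}{u-r}.$$

Each slope in (3) is an average of two such slopes, so $k\ge k_0$. Fixing one of $a,b$ and letting the other vanish shows that $k\to k_0$ as $\rho\to0$. By (4), the best transmission coefficient in this limit is

$$\Gamma_0(r)=\frac1{W(r)\,k_0(r)^2}.$$

For $r<1/2$, put $h=-\Phi^{-1}(r)$. The minimizing chord is tangent to $G$ at a point $\Phi(z)$ with $z>0$. The optimal amplitude is $h+z$, and

$$k_0=\frac{h+z}{\Phi(z)-r}=\frac1{\varphi(z)},\qquad \Phi(J-h)\le r+\frac J{k_0}\quad\text{for all }J\ge0.\tag{8}$$

Table 1 compares $\Gamma_0$ with the known coefficient $\varphi(h)^2/W(r)$ for weak Gaussian common input.

| activity $r$ | optimal amplitude | best coefficient $\Gamma_0$ | Gaussian common input |
|---|---|---|---|
| 0.5 | tends to 0 | 0.64 | 0.64 |
| 0.143 | 1.58 | 1.00 | 0.42 |
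| 0.02 | 2.94 | 3.7 | 0.12 |
| 0.001 | 4.24 | 42.5 | 0.011 |

**Table 1:** Numerical values in the low correlation limit. Amplitudes are in units of $\sigma$.

**Theorem 3.** *Let the private noise be Gaussian. There is a function $\rho_c(r)=\rho_c(1-r)\in[0,1)$ such that a pair with activity $r$ and input correlation $\rho_{\rm in}\in(0,1)$ can have $\rho_{\rm out}>\rho_{\rm in}$ if and only if $\rho_{\rm in}>\rho_c(r)$.*

*The equation $\Gamma_0(r)=1$ has a unique root $r_*$ in $(0,1/2)$. The function $\rho_c$ vanishes on $(0,r_*]$ and increases strictly on $[r_*,1/2]$. Its largest value is $x^2/(1+x^2)$, where $x$ is the unique positive root of $(2\Phi(x)-1)^2=x^2/(1+x^2)$.*

Numerically, $r_*\approx0.143$ and $\rho_c(1/2)\approx0.585$.

*Proof.* By symmetry take $r\le1/2$. By (4), amplification at output correlation $\rho$ is possible exactly when

$$\Gamma(r,\rho):=\frac1{(1-\rho)W(r)k^2}>1.$$

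We show that $\Gamma$ increases in $\rho$ and decreases in $r$.

The minimizer in (3) is unique by Theorem 1, so the envelope theorem applies. From (5) and the constraint,

$$dk=\frac\kappa\Delta(a\,du_1-b\,du_0)=\frac\kappa\Delta\big[d(\rho W(r))-(b-a)\,dr\big].\tag{9}$$

We also have $b-a\le1-2r$. Otherwise $b>a$ and $u_1>1-u_0>1/2$. The first gives $G'(u_0)>G'(u_1)$ by (5), while the second gives the reverse. With $\chi=2\kappa(1-\rho)W(r)/(k\Delta)$, equation (9) therefore yields

$$\partial_\rho\ln\Gamma=\frac{1-\chi}{1-\rho},\qquad \partial_r\ln\Gamma\le-(1-\chi)\frac{1-2r}{W(r)}.\tag{10}$$

To bound $\chi$, let $f=1/G'=\varphi\circ G$, which satisfies $f''=-1/f$. We have $(1-\rho)W(r)=[bW(u_0)+aW(u_1)]/\Delta$, so (5) gives

$$\chi=\frac2{\Delta^2}\sum_{j=0,1}\Big(\frac1k-f(u_j)\Big)\frac{W(u_j)}{f(u_j)},$$

where both summands are positive.

The classical comparison of the Gaussian measures of a square and its inscribed disc gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$. Equivalently, $W\le\sqrt{\pi/8}\,f$. Moreover, $1/k$ is the harmonic mean of $f$ on $[u_0,u_1]$, so it is at most the arithmetic mean. The error formula of the trapezoidal rule now gives

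$$\chi\le2\sqrt{\frac\pi8}\int_0^1\frac{y(1-y)}{f(u_0+y\Delta)}\,dy\le\frac\pi4\int_0^1\frac{y(1-y)}{W(u_0+y\Delta)}\,dy.$$

Since $1/W$ is convex, the last integral is convex in $(u_0,u_1)\in[0,\frac12]\times[\frac12,1]$. At the four corners it equals $2/3$, $1$, and twice $4(1-\ln2)$. Hence

$$\chi\le\pi(1-\ln2)<0.97.$$

By (10), $\Gamma$ increases strictly from $\Gamma_0(r)$ to infinity as $\rho$ runs over $(0,1)$. Also, $\Gamma\,W(r)^{0.03}$ is nonincreasing in $r$, so both $\Gamma$ and its limit $\Gamma_0$ decrease strictly in $r$.

The function $\Gamma_0$ is continuous and equals $2/\pi$ at $1/2$. It tends to infinity as $r\to0$, because $k_0\le h/(\frac12-r)$. This gives $r_*$. Set $\rho_c=0$ for $r\le r_*$, and otherwise define it by $\Gamma(r,\rho_c)=1$. It has the stated monotonicity. At $r=1/2$, uniqueness and symmetry force $X=\pm x$, which gives the stated equation.

It remains to pass from output to input correlation. Let $m(\rho)=v_*/(1+v_*)$ be the least input correlation. It is continuous and strictly increasing by (9). We have $m(\rho)<\rho$ exactly when $\rho>\rho_c$, and $m(\rho_c)=\rho_c$, with $m(0)=0$.

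If $\rho_{\rm in}>\rho_c$, then $m(\rho)\le\rho_{\rm in}$ for some $\rho>\rho_{\rm in}$, and Theorem 1 supplies the pair. Conversely, $\rho>\rho_{\rm in}\ge m(\rho)$ implies $\rho>\rho_c$, and hence $\rho_{\rm in}>m(\rho_c)=\rho_c$. ∎

### 2.4 Integrate-and-Fire Neurons in the Low Rate Limit

We first evaluate (3) as $r\to0$ at fixed $\rho$. Since $h\le k_0\le h/(\frac12-r)$, equation (8) gives $z=\sqrt{2\ln h}+o(1)$. It also gives $k_0-(h+z)=\Phi(-z)/\varphi(z)+rk_0\to0$. Choosing $r+b=\Phi(z)$ in (3) gives $a\sim\rho r$ and $G(r)-G(r-a)=O(1/h)$. Thus

$$k_0=h+\sqrt{2\ln h}+o(1),\qquad v_*(r,\rho)=\rho\,r\,k_0^2\,\big(1+O(h^{-2})\big).\tag{11}$$

The spiking model obeys the same law with $r=\nu\tau_m/2$. Recall that $\tau_m=1$ in our units.

**Theorem 4.** *Consider the model (2) with fixed $V_r$ and $\tau_r$, and fix $\rho\in(0,1)$. There is a constant $M$ such that the following holds for all sufficiently small $\nu>0$, with $L=\ln(1/\nu)$.*

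*(a) If a stationary pair has rate $\nu$ and $\rho_{\rm out}^T\ge\rho$ for some $T>0$, then*

$$v\ge\Big(1-M\frac{\ln L}L\Big)\,v_*(\nu/2,\rho).$$

*(b) There are a threshold and a centered Poisson train of volleys of one amplitude for which the rate is $\nu$, $\rho_{\rm out}^T\ge\rho$ for all $T>0$, and*

$$v\le\Big(1+M\frac{\ln L}L\Big)\,v_*(\nu/2,\rho).$$

*In particular, uniformly in $T$, the infimum of the input correlations that give $\rho_{\rm out}^T\ge\rho$ is*

$$\frac{\rho\,\nu}2\Big(\sqrt{2L}+\sqrt{\ln L}+o(1)\Big)^2.\tag{12}$$

*Proof.* Put $r=\nu/2$ and take $h,z,k_0$ from (8). Then $\nu\asymp e^{-h^2/2}/h$ and $h=\sqrt{2L}+o(1)$. Set

$$\varepsilon=\frac{\ln h}h,\qquad K=3\ln h,\qquad t=h^5.$$

Note that $\varepsilon/h\asymp(\ln L)/L$. By (11) we may assume $v\le\nu h^2$. Constants depend only on $V_r,\tau_r,\rho$, and $c>0$ may change from line to line. We call a quantity *negligible* if it is $O(\nu^{1+c})$. Multiplying by a power of $h$ preserves this property.

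Let $Z_i(s)=\sqrt2\int_0^se^{u-s}dB_i(u)$ and $S(s)=\int_0^se^{u-s}dC(u)$. If neuron $i$ has no spike in $[-\tau_r,s)$, its potential at $s$, before any reset, is

$$e^{-s}V_i(0)+Z_i(s)+S(s).\tag{13}$$

We use three standard estimates. First, $S(s)^2-2vs$ is a supermartingale, so

$$\mathbb P\big(\sup_{s\le u}|S(s)|\ge x\big)\le2vu/x^2.\tag{14}$$

Second, let $\psi\ge0$ solve $\psi''-x\psi'=1$ with $\psi(0)=\psi'(0)=0$. Then $\psi(x)\asymp e^{x^2/2}/x$ for large $x$. For the Ornstein–Uhlenbeck process $Z$ started at $y$, optional stopping of $\psi(Z(s))-s$ gives

$$\mathbb P_y\big(\sup_{s\le u}Z(s)\ge x\big)\le\frac{\psi(y)+u}{\psi(x)}.\tag{15}$$

Third, integrating (2) from the end of the last refractory period, or from $0$ if there is none, gives

$$|V_i(s)|\le e^{-s}|V_i(0)|+|V_r|+\sup_{0\le s'\le s}\Big|\int_{s'}^se^{u-s}(\sqrt2\,dB_i+dC)\Big|.\tag{16}$$

By Doob's inequality in reversed time, the supremum has second moment at most $4(1+v)$. Letting $s\to\infty$ shows that $\mathbb EV_i^2=O(1)$ in any stationary state.

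**Step 1: the threshold is high.** Suppose $\theta\le h-\varepsilon$. At time $K$ the three terms of (13) are independent. The first and third exceed $-1/h$ with probability tending to one, and the second has variance $1-h^{-6}$. Hence

$$\mathbb P(\text{a spike in }[-\tau_r,K])\ge\tfrac12\,\mathbb P\big(Z_i(K)\ge h-\varepsilon+2/h\big)\ge c\,\nu h.$$

The rate is then at least $c\nu h/(K+\tau_r)>\nu$. So we need only consider $\theta\ge h-\varepsilon$.

**Step 2: spikes are isolated.** By (14) and (15), an interspike interval is at most $2t$ with probability

$$\delta\le2t/\psi(h/2)+4vt=O(\nu^c).$$

Let $n$ be the count of one neuron in an interval of length at most $2t$. The strong Markov property gives $\mathbb P(n>j)\le\delta^j\,\mathbb En$. At rate $\nu$, therefore, $\mathbb E[n^4\mathbf 1_{n\ge2}]$ is negligible.

**Step 3: reduction to one window.** We use Harris' theorem in the form of [18]. Suppose a Markov kernel satisfies $P\mathcal V\le\gamma\mathcal V+\beta$, with $\mathcal V\ge0$ and $\gamma<1$. Suppose also that on $\{\mathcal V\le\ell\}$, for some $\ell>2\beta/(1-\gamma)$, it dominates a fixed measure of mass $\alpha>0$. Then there is a unique stationary law. The total variation distance to it after $j$ steps is $O((1+\mathcal V)e^{-cj})$, with constants depending only on $\alpha,\beta,\gamma,\ell$.

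Apply this to the two potentials and their refractory clocks, with time step $s_1=\tau_r+1$ and $\mathcal V=|V_1|+|V_2|$. The first condition follows from (16).

For the second, start in $\{\mathcal V\le\ell\}$ and condition on a path of $C$ with $\sup_{s\le s_1}|S(s)|\le1$. Such paths have probability at least $1/2$. Without the threshold, the potentials at $s_1$ are independent Gaussians with bounded means and variances in $[1-e^{-2},1]$. Given endpoints in $[-1,1]$, each Gaussian bridge stays below $\theta$ with probability at least $1/2$, because $h$ is large. The transition law thus has a density bounded below on $[-1,1]^2$, uniformly in $\nu$, $\theta$ and $C$.

The stationary pair therefore has strong mixing coefficient $\alpha(s)=O(e^{-cs})$. Davydov's inequality [19] states that $|\operatorname{Cov}(Y,Y')|=O(\alpha(s)^{1/2}\|Y\|_4\|Y'\|_4)$ for variables separated by time $s$. With Step 2, counts in two cells of length at most one, a distance $s$ apart, have covariance $O(e^{-cs})$.

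Let $\mu(E)$ be the rate of spike pairs, one from each neuron, with time lag in $E$. Cut $[0,T]$ into $\lceil T\rceil$ equal cells. Pairs of cells more than $h^3$ apart contribute $O(Te^{-ch^3})$ to the count covariance. For the other pairs, the products of the means sum to $O(T\nu^2h^3)$. Up to negligible terms, uniformly in $T$,

$$\mu(\{0\})\le\frac{\operatorname{Cov}(n_1^T,n_2^T)}T\le\mu([-2h^3,2h^3]).$$

The same argument and Step 2 show that $\operatorname{Var}(n_i^T)/T-\nu$ is negligible.

Let $P_2$ be the probability that both neurons fire in $(K,K+t]$. We have $(t-2h^3)\,\mu([-2h^3,2h^3])\le\mathbb E[n_1^tn_2^t]$, and the right side differs negligibly from $P_2$. Hence, for all $T$,

$$\frac{\mu(\{0\})}\nu-O(\nu^c)\le\rho_{\rm out}^T\le\big(1+O(h^{-2})\big)\frac{P_2}{\nu t}+O(\nu^c).\tag{17}$$

**Step 4: proof of (a).** Outside a negligible event, neither neuron fires twice in $[-\tau_r,K+t]$. Since $V_i(0)<\theta$, a spike at $s\in(K,K+t]$ then requires

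$$Z_i(s)+S(s)\ge\theta(1-h^{-3})\ge h-2\varepsilon.\tag{18}$$

Let $\Lambda$ be the Lévy measure of $C$, so that $\int J^2\Lambda(dJ)\le2v$. Call the jumps with $|J|>\varepsilon$ volleys. Their rate is at most $2v/\varepsilon^2$, so two volleys in $[0,K+t]$ have negligible probability. The drift that compensates them contributes at most $2v/\varepsilon\le\varepsilon$ to $S$.

The remaining part of $S$ has jumps of size at most $\varepsilon$. When it first reaches $\varepsilon$, it is at most $2\varepsilon$. To reach $3\varepsilon$, it must gain another $\varepsilon$ from fresh input. Applying (14) twice bounds the probability of this by $(4vt/\varepsilon^2)^2$, which is negligible.

We may thus assume that there is at most one volley, of size $J$ at time $s_0$. For both neurons to fire, each of the processes

$$Z_i(s)+Je^{s_0-s}\mathbf 1_{s\ge s_0}$$

must reach $x=h-6\varepsilon$ by time $K+t$. Given $(s_0,J)$, these two events are independent, with a common probability $p$. There are four cases.

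- With no volley, $p\le2t/\psi(x)\le\nu h^{O(1)}$, so $p^2$ is negligible.
- If $J\le h/2$, then $p\le2t/\psi(x-h/2)=O(\nu^c)$. Multiplied by the probability of a volley, this is negligible.
- Volleys with $J>h/2$ and $s_0\le K$ have total probability at most $8Kv/h^2$.
- Let $J>h/2$ and $s_0>K$. Either $Z_i$ reaches $x$ before $s_0$, or $Z_i(s_0)+J\ge x-3\varepsilon$, or the process later climbs to $x$ from below $x-3\varepsilon$.

In the last case, (15) and monotonicity in the starting point bound the first and third alternatives by $O(h^{-3})$. The variance of $Z_i(s_0)$ is $1-O(h^{-6})$. By (8) and $k_0\sim h$,

$$p\le\Phi(J-h+9\varepsilon)+O(h^{-3})\le\frac J{k_0}\big(1+O(\varepsilon/h)\big).$$

Integrate $p^2$ against $ds_0\,\Lambda(dJ)$. The third case adds a relative error $O(K/t)$. Up to a negligible term,

$$P_2\le\frac{2vt}{k_0^2}\big(1+O(\varepsilon/h)\big).$$

Now (17) gives $v\ge\rho rk_0^2(1-O(\varepsilon/h))$, and (11) gives (a).

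**Step 5: proof of (b).** Let $C$ be the centered Poisson train with amplitude and rate

$$A=h+z+5\varepsilon,\qquad \lambda=\frac{\rho\nu(1+\varepsilon/h)}{\Phi(z)^2}.$$

By (8), $v=\lambda A^2/2\le\rho rk_0^2(1+O(\varepsilon/h))$, as required.

We next choose the threshold. At $\theta=h-\varepsilon$ the rate exceeds $\nu$, by Step 1. Let $\nu'$ be the rate at $\theta=h+4\varepsilon$. Before the first volley, $S\le0$. Step 2, the first inequality in (18), and (15) therefore give

$$\nu't\,(1-O(\delta))\le(K+t)\Big(\lambda+\frac1{\psi(h+3\varepsilon)}\Big)=(K+t)\big(\lambda+O(\nu/h)\big).$$

Thus $\nu'\le(\rho+o(1))\nu<\nu$.

The rate is continuous in $\theta$. Indeed, the passage time from $V_r$ to $\theta$ is monotone in $\theta$, and it is integrable because the stationary rate is positive. At each fixed $\theta$ it is almost surely continuous: from the left by quasi-left-continuity, and from the right because of the Brownian part. Some $\theta\in[h-\varepsilon,h+4\varepsilon]$ therefore gives rate exactly $\nu$.

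Consider this stationary pair at time $K$. Outside an event of probability $O(h^{-2})$, there was no spike or volley in $[-\tau_r,K]$, and $|V_i(0)|\le h$ for both neurons. Then $V_i(K)\ge Z_i(K)-\varepsilon$. A volley arriving at that moment fires both neurons if $Z_1(K),Z_2(K)\ge-z$, which has probability at least $\Phi(z)^2$. Poisson arrivals see the stationary law, so

$$\mu(\{0\})\ge\lambda\big(\Phi(z)^2-O(h^{-2})\big)=\rho\nu\Big(1+\frac{\ln h-O(1)}{h^2}\Big).$$

By (17), $\rho_{\rm out}^T\ge\rho$ for all $T$ once $\nu$ is small. This proves (b), and (12) follows from (11). ∎

## 3 Discussion

### 3.1 Summary of Results

The two-valued input that illustrates noise suppression in [10] is exactly optimal once its amplitude and probability are tuned. This holds at every activity and output correlation, for all unimodal private noise in the sense of Sec. 2. For Gaussian private noise, Theorem 2 adds a counterpart to Borell's theorem [7] in which the law of the common input is optimized together with the unit.

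Amplification does not require high input correlation. With Gaussian noise and activity below $r_*$, it is possible at every input correlation. For the spiking model, the best coefficient at fixed output correlation grows as $1/(\nu\tau_m\ln(1/\nu\tau_m))$ when the rate falls. For weak Gaussian common input, the coefficient instead decreases with the rate [1, 2].

### 3.2 Mechanism of Optimal Noise Suppression

A rare common event of amplitude $J$ adds to the input variance in proportion to $J^2$. It adds to the output covariance in proportion to the squared change in firing probability. Its efficiency is therefore the squared slope of a chord of the response curve $F$.

Small events stay in the flat tail of this curve, and very large events spend variance after the response has saturated. The best event lies between these extremes. Inequality (7) shows that mixing several amplitudes never improves on it, even when events are frequent.

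In the spiking model, volleys of amplitude $J$ and rate $\lambda$ contribute a variance $\lambda\tau_mJ^2/2$. Each acts like a two-valued input that lasts for $\tau_m/2$, which explains the correspondence $r=\nu\tau_m/2$.

### 3.3 Limitations and Possible Extensions

We hold the activity fixed and let the threshold adapt. The spiking simulations of [10] instead fix the threshold and the mean and variance of the free potential. Those extra constraints can only lower the optimum.

The two neurons are identical and uncoupled, and their inputs add linearly. We have not determined the optimum for unequal activities.

Theorem 4 is asymptotic. Its relative error decays only as $(\ln L)/L$, and we give no numerical value for $M$. It assumes Gaussian private noise and a reset that stays fixed as the threshold grows. It also uses the independence of the increments of $C$, which rules out temporally clustered volleys. Whether a single amplitude is exactly optimal for integrate-and-fire neurons at a finite rate remains open.

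### 3.4 Conclusion

For a pair of threshold neurons with known unimodal private noise, the activity and the output correlation determine a sharp minimum for the input correlation. With Gaussian noise and sparse activity, this minimum lies far below the output correlation, and the same holds for integrate-and-fire neurons at low rates. Nearly uncorrelated free membrane potentials are therefore compatible with strongly synchronous firing. Equations (4) and (12) give the limits of this effect.
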